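# The condition number of approximation problems on closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of a least-squares problem over a closed set $\mathcal I\subset\mathbb R^n$, $n\ge2$, reacts to perturbations of the data. For smooth manifolds, Breiding and Vannieuwenhoven expressed the condition number through the Weingarten map. We extend their formula for minimizers to nonsmooth sets, replacing the Weingarten map by a compact convex set. The new formula holds at almost every input for an arbitrary closed set. For a semialgebraic set it holds at every input whose nearest point is unique and has finite condition number, even if that point is singular.

We then determine how large the curvature factor $\kappa$ can be. If the density of the input does not decrease along segments leading to nearest points, then for $t>1$
$$\Pr(\kappa>t)\le 1-\Big(1-\frac1t\Big)^n-\frac nt\Big(1-\frac1t\Big)^{n-1}\le\binom n2\frac1{t^2}.$$
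The first bound holds for every closed set and is optimal for every $n$ and $t$. We also give its optimal counterpart for perturbations of arbitrary size, and a smoothed analysis. For critical points on smooth manifolds, counted within a fixed distance of the input, the worst tail has order $\min\{1,n^4/t^2\}$.

## 1. Introduction

Many inverse problems have the following form. The exact data make up a set $\mathcal I\subset\mathbb R^n$, the *input set*. On it, at least locally, we have a solution map $f$ with values in an *output space* $\mathcal O$. A measurement $a\in\mathbb R^n$, the *ambient input*, rarely lies on $\mathcal I$. One therefore solves the *approximation problem*
$$\text{compute } f(x),\quad\text{where } x\in \mathrm P(a):=\operatorname*{argmin}_{z\in\mathcal I}\tfrac12\|z-a\|^2. \tag{AP}$$
Input sets from applications, such as tensors of bounded border rank or nonnegative matrices of bounded rank, have singularities and boundaries. Their curvature is seldom known. This paper analyses the sensitivity of (AP) without requiring smoothness or a bound on the curvature.

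**Assumption 1.** Throughout, $n\ge2$ and $\mathcal O$ is a metric space. Except in Section 6, $\mathcal I\subset\mathbb R^n$ is a nonempty closed set.

### 1.1. The condition number

Following Rice [19], the condition number of $f$ at $x\in\mathcal I$ is
$$\kappa[f](x):=\limsup_{\mathcal I\ni z\to x}\frac{\operatorname{dist}(f(z),f(x))}{\|z-x\|},$$
taken to be $0$ if $x$ is isolated. If $a$ has a unique nearest point $x$, the condition number of (AP) is
$$\kappa[f\circ \mathrm P](a):=\limsup_{w\to0}\ \sup_{z\in \mathrm P(a+w)}\frac{\operatorname{dist}(f(z),f(x))}{\|w\|}.$$
The perturbed inputs may have several nearest points. When $f$ is the identity we write $\kappa(a)$. We call it the *curvature factor*, because
$$\kappa[f\circ \mathrm P](a)\le\kappa[f](x)\,\kappa(a) \tag{1.1}$$
whenever both factors are finite. Perturbations that are not infinitesimal are governed by
$$\bar\kappa(a):=\sup_{w\ne0}\ \sup_{z\in \mathrm P(a+w)}\frac{\|z-x\|}{\|w\|}.$$

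### 1.2. Smooth approximation problems

Let $\mathcal I$ be a smooth submanifold, and let $f$ be a smooth local solution map into a Riemannian manifold. Put $\eta=a-x$ and $H_\eta=\mathbf 1-S_\eta$, where $S_\eta$ is the Weingarten map of $\mathcal I$ at $x$. The main theorem of Breiding and Vannieuwenhoven [4] states that
$$\kappa[f\circ \mathrm P](a)=\|(\mathrm D_xf)\,H_\eta^{-1}\|. \tag{1.2}$$
They prove this for global minimizers with $a$ in a tubular neighborhood [4, Theorem 5.2]. They obtain the same expression for critical points and local minimizers [4, Theorems 6.2 and 7.3].

Two questions remain. What replaces $H_\eta^{-1}$ where $\mathcal I$ is not smooth? And how much accuracy can this factor cost?

### 1.3. Related work

The derivative of the projection onto a manifold goes back at least to Abatzoglou [1]. For its validity beyond a small tube, see [16] and [18, Theorem 1.9]. A smooth theory of condition for underdetermined problems is developed in [8].

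For arbitrary closed sets, Asplund [2] proved that $\mathrm P$ is differentiable almost everywhere. Principal curvatures defined almost everywhere, and a Steiner formula, are due to Hug, Last, and Weil [14]. Santilli [22] and Kolasiński and Santilli [15] study $\mathrm P$ by contracting points along normal segments. We use the same contraction, and the scaling rules in Lemma A.1 belong to this circle of results.

In variational analysis, the link between quadratic growth and stability is classical [3]; the semialgebraic case is treated in [9]. Directional derivatives of projections onto prox-regular sets are studied in [7]. Our formula needs no prox-regularity. Its proof applies Rockafellar's second-order blow-up of convex functions [21] to Asplund's convex function. The convex set appearing in it is modeled on the Dupin indicatrix of Busemann and Feller [6].

The probabilistic analysis of Bürgisser, Cucker, and Lotz [5] concerns inverse distances to algebraic sets of ill-posed inputs, and its bounds depend on the degree. The closest result we know for all closed sets is that of Hansen and Sokol [12, Theorem 2], who bound the expected divergence of $\mathrm P$ under Gaussian noise. For noise centered on $\mathcal I$, their theorem implies $\mathbb E\kappa=O(n)$ and hence $\Pr(\kappa>t)=O(n/t)$.

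### 1.4. Main contributions

Theorem 4.1 answers the first question for minimizers. It contains (1.2) for nondegenerate minimizers on manifolds. It also applies to every closed set at almost every input, and to semialgebraic sets wherever the nearest point is unique and $\kappa$ is finite.

Theorems 5.1 and 5.3, which we regard as the principal results, answer the second question. For the class of densities described in Section 5, they give the exact worst-case tails of $\kappa$, of $\bar\kappa$, and of each eigenvalue of the derivative of $\mathrm P$. No degree, reach, or curvature enters. Theorem 5.4 treats noise around an arbitrary point, and improves the tail $O(n/t)$ above to $(en/t)^2$.

For saddle points we retain the smoothness assumption of [4]. Theorem 6.1 counts critical pairs within a fixed distance. It shows that the worst typical size of $\|H_\eta^{-1}\|$ is of order $n^2$ among all critical points, and at most of order $n$ among local minimizers.

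### 1.5. Outline

Section 2 collects background, and Section 3 introduces the indicatrix. The formula is stated in Section 4, and the probabilistic results in Sections 5 and 6. Section 7 gives two applications. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Convex sets and functions

For a compact convex set $K\ni0$, let $h_K(u)=\max_{v\in K}\langle u,v\rangle$ and $\operatorname{rad}K=\max_{v\in K}\|v\|$. The *duality map* of $K$ is the set-valued map
$$J_K(u):=\partial\big(\tfrac12h_K^2\big)(u)=\{h_K(u)\,v\mid v\in K,\ \langle u,v\rangle=h_K(u)\}.$$

We use two facts about finite convex functions on $\mathbb R^n$. First, pointwise convergence to a finite limit is locally uniform [20, Theorem 10.8]. Hence compact convex sets converge in the Hausdorff metric as soon as their support functions have finite pointwise limits. Second, the subdifferential at $u$ is the closed convex hull of the limits of gradients at points tending to $u$ [20, Theorem 25.6].

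### 2.2. Regular inputs

Every point of $\mathrm P(a)$ is a subgradient at $a$ of the finite convex function $a\mapsto\max_{z\in\mathcal I}\big(\langle a,z\rangle-\frac12\|z\|^2\big)$; see [2]. In particular, $\mathrm P$ is monotone.

Call $a$ *regular* if $\mathrm P(a)=\{x\}$ and there is a symmetric positive semidefinite matrix $G_a$ with
$$\sup_{z\in \mathrm P(a+w)}\|z-x-G_aw\|=o(\|w\|).$$
By Alexandrov's theorem [23, Theorem 14.25], the subdifferential of a finite convex function has such an expansion almost everywhere. Thus almost every $a$ is regular. We write $\lambda_1(a)\ge\dots\ge\lambda_n(a)$ for the eigenvalues of $G_a$, so that $\kappa(a)=\lambda_1(a)$.

### 2.3. Order statistics

Let $U_{j:n}$ be the $j$th smallest of $n$ independent uniform variables on $[0,1]$. For $0\le k\le n-1$ and $t>1$ define
$$B_{n,k}(t):=\Pr\Big(U_{k+1:n}<\frac1t\Big)=\sum_{j=k+1}^n\binom nj\frac1{t^j}\Big(1-\frac1t\Big)^{n-j}.$$
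The union bound gives $B_{n,k}(t)\le\binom n{k+1}t^{-k-1}$. Since $U_{k+1:n}$ has a beta distribution,
$$B_{n,k}(t)=\frac{\int_{1-1/t}^1\xi^{n-k-1}(1-\xi)^k\,d\xi}{\int_0^1\xi^{n-k-1}(1-\xi)^k\,d\xi}. \tag{2.1}$$

## 3. Measuring curvature with the indicatrix

In Sections 3 and 4, the input $a$ has a unique nearest point $x$, and $\eta=a-x$. The *excess* of $z\in\mathcal I$ is
$$g(z):=\|z-a\|^2-\|\eta\|^2=\|z-x\|^2-2\langle\eta,z-x\rangle\ge0.$$
For $\tau>0$ we magnify the set of nearly optimal points:
$$K_\tau:=\tau^{-1}\operatorname{conv}\{z-x\mid z\in\mathcal I,\ g(z)\le\tau^2\}.$$
If $K_\tau$ converges in the Hausdorff metric to a compact set $K$ as $\tau\to0$, we call $K$ the *indicatrix* at $a$. Whether or not it exists, put
$$\lambda_0(a):=\sup_{\tau>0}(\operatorname{rad}K_\tau)^2=\sup_{z\in\mathcal I\setminus\{x\}}\frac{\|z-x\|^2}{g(z)},$$
where $\sup\emptyset=0$. The following is a version of the standard growth estimate; compare [3].

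**Lemma 3.1.** *Let $\lambda=\limsup_{\tau\to0}(\operatorname{rad}K_\tau)^2$. Then*
$$\lambda\le\kappa(a)\le2\lambda\qquad\text{and}\qquad\lambda_0(a)\le\bar\kappa(a)\le2\lambda_0(a).$$

The factor $2$ occurs for $\mathcal I=\{0\}\cup\{2^{-j^2}e_1\mid j\ge1\}$ and $a=0$. There $\lambda=1$, and the midpoints of consecutive points give $\kappa(0)=2$. An exact formula in terms of $\lambda$ therefore needs a hypothesis. Ours is the existence of the indicatrix.

**Proposition 3.2.**

1. *If $\mathcal I$ is a $C^2$ submanifold near $x$, then $K$ exists if and only if $H_\eta$ is invertible. In that case $K=\{v\in \mathrm T_x\mathcal I\mid\langle H_\eta v,v\rangle\le1\}$ and $J_K=H_\eta^{-1}\Pi$, where $\Pi$ is the orthogonal projection onto $\mathrm T_x\mathcal I$.*
2. *If $\mathcal I$ is semialgebraic, then $K$ exists if and only if $\kappa(a)<\infty$.*
3. *For every closed $\mathcal I$, the indicatrix exists at each regular input, and $J_K=G_a$.*

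Both results are proved in Appendix A.1.

The indicatrix need not be an ellipsoid. Let $C\subset\mathbb R^{n-1}$ be any convex body with $0$ in its interior, and let $\gamma$ be its gauge. Take for $\mathcal I$ the graph of $y=\frac12(\|v\|^2-\gamma(v)^2)$, and let $a=e_n$. Then $x=0$ and $g(v,y)=\gamma(v)^2+y^2$, so $K=C\times\{0\}$.

## 4. The condition number of nonsmooth approximation problems

We say that $f$ has *linear part* $L$ at $x$ if $L$ is a linear map from $\mathbb R^n$ to a normed space and
$$\operatorname{dist}(f(z),f(x))=\|L(z-x)\|+o(\|z-x\|)\qquad(\mathcal I\ni z\to x).$$
Restrictions to $\mathcal I$ of differentiable maps into Riemannian manifolds have this property. The next theorem is proved in Appendix A.2.

**Theorem 4.1 (Minimizers on closed sets).** *Let $x$ be the unique nearest point of $a$. Assume that the indicatrix $K$ exists and that $f$ has linear part $L$ at $x$. Then*
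$$\kappa[f\circ \mathrm P](a)=\max_{\|u\|=1}\ \max_{v\in J_K(u)}\|Lv\|.$$
*In particular, $\kappa(a)=(\operatorname{rad}K)^2$.*

By Proposition 3.2(1), this is (1.2) when $\mathcal I$ is a manifold and $L=(\mathrm D_xf)\Pi$. A strict local minimizer $x$ is covered by intersecting $\mathcal I$ with a small closed ball around $x$.

The next consequence extends [4, Corollary 5.5] to singular points. The example after Lemma 3.1 shows that it fails for general closed sets.

**Corollary 4.2.** *If $\mathcal I$ is semialgebraic, then $\kappa[f\circ \mathrm P](x)=\kappa[f](x)$ for every $x\in\mathcal I$ and every $f$.*

*Proof.* For $a=x$ we have $\operatorname{rad}K_\tau\le1$. So $K$ exists by Lemma 3.1 and Proposition 3.2(2), and $\kappa(x)\le1$ by Theorem 4.1. Now (1.1) gives one inequality. The other holds because $\mathrm P$ is the identity on $\mathcal I$. ∎

## 5. The condition number of random approximation problems

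Call a Borel probability density $p$ on $\mathbb R^n$ *admissible* for $\mathcal I$ if
$$p(x+s(a-x))\ge p(a)\qquad\text{for all } a\in\mathbb R^n,\ x\in \mathrm P(a),\ 0<s<1.$$
The following densities are admissible:

- any density that is a nonincreasing function of the distance to $\mathcal I$, such as the uniform density on a tube of any radius around a compact set;
- the uniform density on a convex body containing $\mathcal I$;
- the standard Gaussian density when $\mathcal I$ is a cone, since then $x\perp a-x$.

The theorems of this section are proved in Appendix A.3.

**Theorem 5.1 (Universal tail bound).** *Let $\mathcal I$ be closed and let $a$ have an admissible density. For $0\le k\le n-1$ and $t>1$,*
$$\Pr(\lambda_k(a)>t)\le B_{n,k}(t).$$
*In particular,*
$$\Pr(\kappa(a)>t)\le B_{n,1}(t)\le\frac{n(n-1)}{2t^2},\qquad \Pr(\bar\kappa(a)>2t)\le B_{n,0}(t)\le\frac nt.$$

**Corollary 5.2.** *Under the same assumptions, the following holds with probability at least $1-B_{n,1}(t)$: every solution map $f$ defined near the nearest point $x$ satisfies $\kappa[f\circ \mathrm P](a)\le t\,\kappa[f](x)$. Moreover,*
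$$\mathbb E\,\kappa\le n\qquad\text{and}\qquad\mathbb E\log\max\{1,\kappa\}\le\sum_{j=2}^n\frac1j.$$

*Proof.* The first claim follows from (1.1). By Theorem 5.1, $\max\{1,\kappa\}$ is stochastically dominated by $1/U_{2:n}$. This variable has mean $n$, and its logarithm has mean $\sum_{j=2}^n1/j$. ∎

For admissible densities, curvature thus costs at most $\log_{10}n$ decimal digits on average. The bounds $B_{n,k}$ cannot be lowered, even for the smooth manifolds considered in [4].

**Theorem 5.3 (Optimality).** *Let $0\le k\le n-1$ and let $a$ be uniform in the unit ball. There is a sequence of input sets in the unit sphere, each a finite disjoint union of round $k$-spheres, along which*
$$\Pr(\lambda_k(a)>t)\to B_{n,k}(t)\qquad\text{for every }t>1.$$
*For $k=0$, also $\Pr(\bar\kappa(a)>2t)\to B_{n,0}(t)$.*

The worst case for $\kappa$ is therefore approached by finite unions of circles. By Fatou's lemma, both expectation bounds in Corollary 5.2 are optimal too.

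Noise added to a fixed point need not have an admissible density. The next theorem covers this case.

**Theorem 5.4 (Smoothed analysis).** *Let $\mathcal I$ be closed, let $\bar a\in\mathbb R^n$ have distance $D$ from $\mathcal I$, and let $\sigma>0$. Let $a$ be uniform in the ball of radius $\sigma$ around $\bar a$, or Gaussian with mean $\bar a$ and covariance $\frac{\sigma^2}n\mathbf 1$. With $\Lambda=2+D/\sigma$, for all $t>0$,*
$$\Pr(\kappa(a)>t)\le\Big(\frac{en\Lambda}{2t}\Big)^2,\qquad\Pr(\bar\kappa(a)>t)\le\frac{2en\Lambda}t.$$

**Remark 5.5.** For uniform noise and $D\ge\sigma$, these bounds, truncated at $1$, are optimal up to absolute constants. Indeed, move the sets of Theorem 5.3 to the sphere of radius $D$ around $\bar a$. This multiplies $\kappa$ and $\bar\kappa$ in distribution by $D/\sigma\ge\Lambda/3$.

## 6. The condition number of random critical point problems

In this section $\mathcal I$ is a smooth embedded submanifold of dimension $1\le m\le n-1$, not necessarily closed. Its critical pairs form the set
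$$\mathcal S_{\rm CPP}=\{(a,x)\in\mathbb R^n\times\mathcal I\mid a-x\perp \mathrm T_x\mathcal I\}.$$
The condition number of such a pair is $\|H_\eta^{-1}\|$ by [4, Theorem 4.3].

Fix $R>0$. For Borel sets $\mathcal E\subset\mathcal S_{\rm CPP}$, put
$$N_R(\mathcal E):=\int_{\mathbb R^n}\#\{x\mid(a,x)\in\mathcal E,\ \|a-x\|\le R\}\,da.$$
We assume $N_R(\mathcal S_{\rm CPP})<\infty$, which holds for example if $\mathcal I$ is compact. Let $\Pr_R$ be the normalization of $N_R$ to a probability measure.

**Theorem 6.1 (Critical points).** *There are absolute constants $c,C>0$ such that, for all $t>1$, the following hold.*

1. $\Pr_R\big(\|H_\eta^{-1}\|>t\ \big|\ x\text{ is a local minimizer}\big)\le B_{n,1}(t)$.
2. $\Pr_R\big(\|H_\eta^{-1}\|>t\big)\le Cn^4/t^2$.
3. *For every $n$, $R$, and $t$, some bounded open piece $\mathcal I$ of a quadric hypersurface satisfies $\Pr_R\big(\|H_\eta^{-1}\|>t\big)\ge c\min\{1,n^4/t^2\}$.*

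The proof is in Appendix A.4. Outside the event $\|H_\eta^{-1}\|>t$, the condition number in [4, Theorem 6.2] is at most $t$ times that of the idealized problem.

## 7. Triangulation and low-rank approximation

Consider triangulation from $r\ge2$ cameras, as in [4, Section 9]. Let $\mathcal I\subset\mathbb R^{2r}$ be the closure of the set of consistent point correspondences. Add isotropic Gaussian noise to any point of $\mathcal I$. Theorem 5.4 with $D=0$ gives $\Pr(\kappa>t)\le(2er/t)^2$, for every camera configuration and every noise level.

Next, let $\mathcal I$ be the closure of the set of real $n_1\times\dots\times n_d$ tensors of rank at most $r$. This is a cone in dimension $n=n_1\cdots n_d$. By Theorem 5.1, the best approximation in $\mathcal I$ of a standard Gaussian tensor satisfies $\Pr(\kappa>t)\le\binom n2t^{-2}$ for every $r$. This bound concerns the approximating tensor. The sensitivity of its summands also involves $\kappa[f]$, which we do not bound.

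## Appendix A. Proofs of the results

### A.1. Proofs for Section 3

Define the convex function
$$\psi(w):=\max_{z\in\mathcal I}\Big(\langle w,z-x\rangle-\tfrac12g(z)\Big).$$
Expanding $\|z-a-w\|^2$ shows that the maximizers are exactly the points of $\mathrm P(a+w)$. Hence $\psi\ge0=\psi(0)$ and $\mathrm P(a+w)-x\subset\partial\psi(w)$. Integrating along a segment gives
$$\psi(w)=\int_0^1\langle w,z_s-x\rangle\,ds\qquad\text{for any choice of }z_s\in \mathrm P(a+sw). \tag{A.1}$$

*Proof of Lemma 3.1.* Let $z\in \mathrm P(a+w)\setminus\{x\}$ and $\tau=\sqrt{g(z)}>0$. Since $\psi(w)\ge0$, we have $\tau^2\le2\|w\|\|z-x\|$. Therefore
$$\|z-x\|^2\le(\operatorname{rad}K_\tau)^2\tau^2\le2(\operatorname{rad}K_\tau)^2\|w\|\|z-x\|.$$
As $w\to0$, the points $z$ stay bounded, so $\tau\to0$. This proves both upper bounds.

Conversely, let $M>0$ and $0<\delta\le\infty$. Suppose that $\|z-x\|\le M\|w\|$ whenever $\|w\|<\delta$ and $z\in \mathrm P(a+w)$. By (A.1), $\psi(w)\le\frac M2\|w\|^2$ for $\|w\|<\delta$. Let $\tau<\delta\sqrt M$, and let $z\ne x$ satisfy $g(z)\le\tau^2$. Take $w$ of length $\tau/\sqrt M$ in the direction of $z-x$. Then
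$$\frac{\tau}{\sqrt M}\|z-x\|=\langle w,z-x\rangle\le\psi(w)+\tfrac12g(z)\le\tau^2.$$
Thus $(\operatorname{rad}K_\tau)^2\le M$. Small $\delta$ gives the first lower bound, and $\delta=\infty$ gives the second. ∎

*Proof of Proposition 3.2.* (1) Near $x$, write $\mathcal I$ as a graph over its tangent space. The point $z$ over $v\in \mathrm T_x\mathcal I$ satisfies
$$z-x=v+O(\|v\|^2),\qquad g(z)=\langle H_\eta v,v\rangle+o(\|v\|^2).$$
So $H_\eta$ is positive semidefinite. If it is singular, then $g(z)=o(\|z-x\|^2)$ over its kernel, and $\operatorname{rad}K_\tau$ is unbounded as $\tau\to0$.

Suppose that $H_\eta$ is invertible, and let $E$ be the ellipsoid in the statement. Because the nearest point is unique, the sets $\{g\le\tau^2\}$ shrink to $x$. For each $\epsilon\in(0,1)$ and all small $\tau$, the set of their tangent coordinates lies between $(1-\epsilon)\tau E$ and $(1+\epsilon)\tau E$. Their normal coordinates are $O(\tau^2)$. Hence $K_\tau\to E$. Finally, $h_E(u)^2=\langle H_\eta^{-1}\Pi u,u\rangle$, which gives $J_K$.

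(2) By Lemma 3.1, $\kappa(a)<\infty$ if and only if $K_\tau$ stays bounded as $\tau\to0$. Boundedness is necessary for convergence. It is also sufficient: each function $\tau\mapsto h_{K_\tau}(u)$ is semialgebraic, hence monotone near $0$, and so has a finite limit if it is bounded.

(3) By (A.1), $\psi(w)=\frac12\langle G_aw,w\rangle+o(\|w\|^2)$. Fix $u$ and $s>0$, and put $b=\langle G_au,u\rangle$. For $g(z)\le\tau^2$ we have $\langle\tau su,z-x\rangle\le\psi(\tau su)+\tau^2/2$. Hence
$$\limsup_{\tau\to0}h_{K_\tau}(u)\le\frac{sb}2+\frac1{2s}.$$
The infimum of the right-hand side over $s$ is $\sqrt b$.

If $b>0$, take $s<b^{-1/2}$ and $z\in \mathrm P(a+\tau su)$. Then $z-x=\tau sG_au+o(\tau)$, and for small $\tau$
$$g(z)=2\langle\tau su,z-x\rangle-2\psi(\tau su)=\tau^2s^2b+o(\tau^2)\le\tau^2.$$
So $\liminf_{\tau\to0}h_{K_\tau}(u)\ge sb$. Letting $s\uparrow b^{-1/2}$, and using $h_{K_\tau}\ge0$ if $b=0$, we obtain $h_{K_\tau}(u)\to\langle G_au,u\rangle^{1/2}$. ∎

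### A.2. Proofs for Section 4

*Proof of Theorem 4.1.* The sets $K_\tau$ converge as $\tau\to0$, and $\operatorname{rad}K_\tau\le1+2\|\eta\|/\tau$ for all $\tau$. So $M:=\sup_\tau\operatorname{rad}K_\tau$ is finite.

Grouping the points of $\mathcal I$ by their excess gives $\psi(w)=\sup_{\tau>0}\big(\tau h_{K_\tau}(w)-\tau^2/2\big)$. Consequently,
$$\psi_\epsilon(u):=\epsilon^{-2}\psi(\epsilon u)=\sup_{s>0}\Big(s\,h_{K_{\epsilon s}}(u)-\frac{s^2}2\Big).$$
The supremum is nonnegative, while the terms with $s>2M\|u\|$ are negative. As $\epsilon\to0$, we have $K_{\epsilon s}\to K$ uniformly for bounded $s>0$. Hence $\psi_\epsilon\to\psi_0:=\frac12h_K^2$ locally uniformly.

Let $\epsilon_j\downarrow0$, $u_j\to u$, and $z_j\in \mathrm P(a+\epsilon_ju_j)$. The vectors $v_j=(z_j-x)/\epsilon_j$ lie in $\partial\psi_{\epsilon_j}(u_j)$, and they are bounded by Lemma 3.1. Passing to the limit in the subgradient inequality shows that every limit point $v$ lies in $\partial\psi_0(u)=J_K(u)$. Along the corresponding subsequence,
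$$\epsilon_j^{-1}\operatorname{dist}(f(z_j),f(x))\to\|Lv\|.$$
Choosing unit vectors $u_j$ and points $z_j$ that realize the limit superior proves "$\le$".

If $\psi_0$ is differentiable at $u\ne0$, the same argument with $u_j=u$ gives
$$\|L\nabla\psi_0(u)\|\le\kappa[f\circ \mathrm P](a)\,\|u\|.$$
This inequality passes to limits of gradients at any fixed point, and then to their closed convex hull. By Section 2.1, it therefore holds for every element of $J_K(u)$ with $\|u\|=1$. This proves "$\ge$". The maximum is attained by compactness.

For $L=\mathbf 1$ the maximum is at most $(\operatorname{rad}K)^2$. Equality holds at $u=v/\|v\|$, where $v\in K$ has maximal norm. The case $K=\{0\}$ is trivial. ∎

### A.3. Proofs for Section 5

Fix a Borel set $\mathcal R$ of regular inputs whose complement is null. Fix also a Borel selection $x(a)\in \mathrm P(a)$, for instance the lexicographically smallest nearest point. On $\mathcal R$, the matrix $G_a$ is Borel, being a limit of difference quotients. So are $\lambda_0$ and $\bar\kappa$, whose strict superlevel sets are traces on $\mathcal R$ of projections of $\sigma$-compact sets.

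Fix $0\le k\le n-1$. Put $\theta(a)=1-1/\lambda_k(a)$ if $a\in\mathcal R$ and $\lambda_k(a)>1$, and $\theta(a)=0$ otherwise. Thus, for $t>1$, the event $\lambda_k>t$ is almost surely the event $\theta>1-1/t$. Define
$$\Phi_s(a):=x(a)+s(a-x(a)),\qquad\omega(\xi):=\xi^{n-k}(1-\xi)^k.$$

**Lemma A.1.** *Let $0<s<1$. For almost every $a$ we have $\theta(\Phi_sa)=s\,\theta(a)$ and $\theta(a)<1$. Moreover, every Borel function $F\ge0$ satisfies*
$$\int_{\mathbb R^n}F(b)\,db\ \ge\int_{\{0<\theta<1\}}F(\Phi_sa)\,\frac{\omega(s\theta(a))}{\omega(\theta(a))}\,da.$$

*Proof.* Monotonicity of $\mathrm P$ gives $\|\Phi_sa-\Phi_sa'\|\ge s\|a-a'\|$. So $\Phi_s$ is injective, and preimages of null sets are null.

At $a\in\mathcal R$, the map $\Phi_s$ has derivative $A_a=s\mathbf 1+(1-s)G_a$. Hence $\mathcal R$ is a countable union of measurable sets on which $\Phi_s$ is Lipschitz [11, 3.1.8]. The area formula [11, 3.2.5] and injectivity yield
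$$\int_{\mathbb R^n} F(b)\,db\ge\int_{\mathcal R}F(\Phi_sa)\det A_a\,da. \tag{A.2}$$

For almost every $a$, both $a$ and $b=\Phi_sa$ lie in $\mathcal R$. By the triangle inequality, $x(a')$ is a nearest point of $\Phi_sa'$ for every $a'$. Differentiating at $a'=a$ gives $G_bA_a=G_a$. The function $\lambda\mapsto\lambda/(s+(1-s)\lambda)$ is increasing, so for $k\ge1$
$$\lambda_k(b)=\frac{\lambda_k(a)}{s+(1-s)\lambda_k(a)}.$$
This implies $\theta(b)=s\theta(a)$. For $k=0$ we have
$$\theta(a)=\max\Big\{0,\ \sup_{z\in\mathcal I\setminus\{x\}}\frac{2\langle\eta,z-x\rangle}{\|z-x\|^2}\Big\}.$$
The same conclusion follows, since $\Phi_s$ preserves $x$ and multiplies $\eta$ by $s$.

Suppose that $\{\theta=1\}$ had positive measure. Since $\det A_a\ge s^n$, (A.2) would give positive measure to $\{\theta=s\}$ for every $s\in(0,1)$. This is impossible, as these are uncountably many disjoint sets.

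Finally, where $0<\theta<1$, the $k$ largest eigenvalues of $G_a$ are at least $1/(1-\theta)$ and the others are nonnegative. Hence
$$\det A_a\ge s^{n-k}\Big(\frac{1-s\theta}{1-\theta}\Big)^k=\frac{\omega(s\theta)}{\omega(\theta)}.$$
Inserting this in (A.2) completes the proof. ∎

The next lemma compares ill-conditioned inputs with all of their contractions at once.

**Lemma A.2.** *Let $0\le q_0<q<1$. Let $0\le p\le\tilde p$ be integrable Borel functions with $\tilde p(\Phi_sa)\ge p(a)$ for all $a$ and all $s\in(q_0,1)$. Then*
$$\int_{\{\theta>q\}}p\ \le\ \frac{\int_q^1\omega(\xi)\,d\xi/\xi}{\int_{q_0}^1\omega(\xi)\,d\xi/\xi}\ \int_{\mathbb R^n}\tilde p.$$

*Proof.* Put $W_0=\int_{q_0}^q\omega(\xi)\,d\xi/\xi$ and $W_1=\int_q^1\omega(\xi)\,d\xi/\xi$. For $0<s<1$, let $F_s=\tilde p\cdot\omega(\theta/s)$ on the set $\{q_0<\theta\le q<\theta/s<1\}$, and $F_s=0$ elsewhere. The condition $s\theta>q_0$ forces $s>q_0$. Lemma A.1 therefore gives
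$$\int F_s(b)\,db\ \ge\int_{\{q_0<s\theta\le q<\theta\}}p(a)\,\omega(s\theta(a))\,da.$$
Integrate over $s\in(0,1)$ against $ds/s$ and exchange the order of integration. Substituting $\xi=\theta(b)/s$ on the left and $\xi=s\theta(a)$ on the right, we get
$$W_1\int_{\{q_0<\theta\le q\}}\tilde p\ \ge\ W_0\int_{\{\theta>q\}}p.$$
Adding $W_1\int_{\{\theta>q\}}\tilde p\ge W_1\int_{\{\theta>q\}}p$ proves the claim. ∎

*Proof of Theorem 5.1.* Apply Lemma A.2 with $\tilde p=p$, $q_0=0$, and $q=1-1/t$, and use (2.1). The special cases follow from $\kappa=\lambda_1$ and $\bar\kappa\le2\lambda_0$. ∎

The extremal sets are built by lowering the dimension one step at a time, on ever finer scales. This idea was suggested by the constructions of Sobolev maps with derivatives of low rank in [10, 17].

*Proof of Theorem 5.3.* For a closed subset $\mathcal X$ of the unit sphere, nearest points are the maximizers of $\langle a,\cdot\rangle$. So $\mathrm P_{\mathcal X}(ra)=\mathrm P_{\mathcal X}(a)$ for $r>0$. At regular inputs $a\neq0$, define $\mu_{\mathcal X}(a)=\lambda_k(a)$ if $k\ge1$. If $k=0$, define
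$$\mu_{\mathcal X}(a)=\frac12\sup\Big\{\frac{\|z-x\|}{\|a'-a\|}\ \Big|\ a'\ne a,\ \|a'\|\le\|a\|,\ z\in \mathrm P_{\mathcal X}(a')\Big\},$$
so that $\mu_{\mathcal X}\le\bar\kappa/2\le\lambda_0$. In view of Theorem 5.1, it suffices to prove the following claim, in which $n=1$ is allowed.

*Claim.* For $n\ge k+1$ and $0<\epsilon<1$, there is a finite disjoint union $\mathcal X\subset\mathbb S^{n-1}$ of round $k$-spheres that is $\epsilon$-dense in $\mathbb S^{n-1}$ and satisfies
$$\Pr(\mu_{\mathcal X}(a)>t)\ge(1-\epsilon)\Pr(U_{k+1:n}<1/t)\qquad\text{for all }t>0.$$

We use induction on $n$. For $n=k+1$, take $\mathcal X=\mathbb S^k$. If $k\ge1$, differentiating $a/\|a\|$ gives $\mu_{\mathcal X}(a)=1/\|a\|$. If $k=0$, the choice $a'=0$, $z=-x$ gives $\mu_{\mathcal X}(a)\ge1/\|a\|$. Since $\|a\|$ is distributed as $U_{n:n}$, the claim holds.

Now let $n>k+1$, and let $\delta>0$ be small. By Vitali's covering theorem, there are finitely many disjoint closed caps $C_i\subset\mathbb S^{n-1}$ that cover at least a fraction $1-\delta$ of the sphere and have angular radii $\alpha_i\le\delta$. Denote their centers by $o_i$. Let $\beta\in(0,\delta]$ be a lower bound for the geodesic distances between distinct caps.

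Take $\mathcal Y\subset\mathbb S^{n-2}$ from the induction hypothesis, with $\beta/2$ in place of $\epsilon$. Identify each $o_i^\perp$ isometrically with $\mathbb R^{n-1}$, and put
$$\mathcal X_i=(\cos\alpha_i)\,o_i+(\sin\alpha_i)\,\mathcal Y\subset\partial C_i,\qquad\mathcal X=\bigcup_i\mathcal X_i.$$
Each cap meets $\mathcal X$ and has diameter at most $2\delta$. Since the caps cover all but a fraction $\delta$ of the sphere, $\mathcal X$ is $\epsilon$-dense for small $\delta$.

All nearest points of $u\in C_i$ lie in $\mathcal X_i$. Indeed, a shortest arc from $u$ to another cap meets $\partial C_i$ at some point $b$ and then continues for length at least $\beta$. But $\mathcal X_i$ has a point within Euclidean distance $\beta/2$ of $b$, hence within geodesic distance $\pi\beta/4<\beta$. Thus, for nonzero $a$ in the cone over $C_i$,
$$\mathrm P_{\mathcal X}(a)=(\cos\alpha_i)\,o_i+(\sin\alpha_i)\,\mathrm P_{\mathcal Y}(\Pi_ia), \tag{A.3}$$
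where $\Pi_i$ projects orthogonally onto $o_i^\perp$.

Write $r=\|a\|$ and $\Pi_ia=r(\sin\alpha_i)\,y$, so that $\|y\|\le1$. If $0<\|y\|<1$ and $y$ is regular for $\mathcal Y$, then
$$\mu_{\mathcal X}(a)\ge\mu_{\mathcal Y}(y)/r. \tag{A.4}$$
To see this, note that (A.3) makes $a$ regular with $G_a=r^{-1}G^{\mathcal Y}_y\Pi_i$. This settles $k\ge1$. For $k=0$, let $\|y'\|\le\|y\|$ and put $a'=a+r(\sin\alpha_i)(y'-y)$. This point is nonzero, lies in the same cone, and satisfies $\|a'\|\le\|a\|$. By (A.3), the difference quotients for $(a,a')$ are $1/r$ times those for $(y,y')$.

Condition on $a$ lying in the cone over $C_i$. Then $r$ and $y$ are independent, and $r$ is distributed as $U_{n:n}$. The density of $y$ on the unit ball of $\mathbb R^{n-1}$ is proportional to $(1-\|y\|^2\sin^2\alpha_i)^{-1/2}$. It is therefore at least $\cos\delta$ times the uniform density. By (A.4) and the induction hypothesis,
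$$\Pr(\mu_{\mathcal X}(a)>t)\ge(1-\delta)^2\cos\delta\cdot\Pr\big(r\,U_{k+1:n-1}<1/t\big),$$
where $U_{k+1:n-1}$ is independent of $r$.

Given that the largest of $n$ independent uniform variables equals $r$, the others are independent and uniform on $[0,r]$. So $r\,U_{k+1:n-1}$ is distributed as $U_{k+1:n}$. Taking $\delta$ small proves the claim. ∎

*Proof of Theorem 5.4.* First let $a$ be uniform in the ball. For $k\in\{0,1\}$, put $\gamma=(k+1)/(n\Lambda)\le\frac12$. Since $\kappa=\lambda_1$ and $\bar\kappa\le2\lambda_0$, it suffices to show that
$$\Pr(\lambda_k>t)\le\Big(\frac e{\gamma t}\Big)^{k+1}.$$
This is trivial for $t\le1+1/\gamma$. Otherwise $q:=1-1/t$ exceeds $q_0:=1/(1+\gamma)$.

In the ball, $\|a-x(a)\|\le D+\sigma$. For $s>q_0$, the map $\Phi_s$ therefore sends the ball into the concentric ball of radius
$$\sigma+(1-q_0)(D+\sigma)=\sigma q_0(1+\gamma\Lambda).$$
Let $\tilde p$ extend the constant value of the uniform density $p$ to this larger ball. Then $\int\tilde p=q_0^n(1+\gamma\Lambda)^n\le q_0^ne^{k+1}$. Moreover,
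$$\int_q^1\omega(\xi)\frac{d\xi}\xi\le\frac{t^{-k-1}}{k+1},\qquad\int_{q_0}^1\omega(\xi)\frac{d\xi}\xi\ge\frac{q_0^{n-k-1}(1-q_0)^{k+1}}{k+1}=\frac{q_0^n\gamma^{k+1}}{k+1}.$$
Lemma A.2 gives the required bound.

The first $n$ coordinates of a uniform point of $\mathbb S^{n+1}$ are uniform in the unit ball. Hence the Gaussian distribution in the statement is a mixture of uniform distributions on balls of radius $\sigma\chi/\sqrt n$, where $\chi^2$ is chi-squared with $n+2$ degrees of freedom. As $\mathbb E(n/\chi^2)=1$, the variable $2+D\sqrt n/(\sigma\chi)$ has $L^2$ norm at most $\Lambda$. Averaging the bounds for balls finishes the proof. ∎

### A.4. Proofs for Section 6

We use two inequalities for real polynomials $Q$ of degree at most $N\ge1$. Markov's inequality states that $\max_{[-1,1]}|Q'|\le N^2\max_{[-1,1]}|Q|$. Its $L^1$ version [13] provides an absolute constant $A$ such that
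$$\int_I|Q'|\le AN^2\int_I|Q| \tag{A.5}$$
for $I=[-1,1]$. By scaling, (A.5) holds on every bounded interval of length at least $2$.

**Lemma A.3.** *Let $Q\ne0$ have degree at most $N$. Let $E$ be the set of points of $[-1,1]$ within distance $\delta$ of a real root of $Q$. Then $\int_E|Q|\le C_0N^4\delta^2\int_{-1}^1|Q|$, with an absolute constant $C_0\ge1$.*

*Proof.* We may assume $\delta\le N^{-2}$. The roots in question lie in $I=[-1-\delta,1+\delta]$. Cut $I$ at the roots of $Q$ into closed intervals $J$. Each point of $E\cap J$ is within $\delta$ of an endpoint of $J$ that is a root. Hence
$$\int_{E\cap J}|Q|\le\delta^2\max_J|Q'|.$$
If both endpoints of $J$ are roots, Rolle's theorem gives $\max_J|Q'|\le\int_J|Q''|$. For the at most two remaining intervals, use $\max_I|Q'|\le\frac12\int_I|Q'|+\int_I|Q''|$. Summing and applying (A.5), we find
$$\int_E|Q|\le\delta^2(AN^2+3A^2N^4)\int_I|Q|.$$
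Finally, Taylor's formula and repeated use of (A.5) give
$$\int_I|Q|\le\int_{-1}^1\big(|Q(r+\delta)|+|Q(r-\delta)|\big)\,dr\le2e^{A\delta N^2}\int_{-1}^1|Q|\le2e^A\int_{-1}^1|Q|.\qquad∎$$

*Proof of Theorem 6.1.* By scaling, assume $R=1$. For a unit normal $w$ at $x$, let $c_1,\dots,c_m$ be the eigenvalues of $S_w$, and put
$$Q_{x,w}(r)=r^{n-m-1}\prod_{i=1}^m(1-c_ir).$$
The map $(x,\eta)\mapsto x+\eta$ on the normal bundle has Jacobian $|\det H_\eta|$; see [24]. The area formula and polar coordinates in the normal spaces give
$$N_1(\mathcal E)=\int_{\mathcal I}\int_{\|w\|=1}\int_0^1 1_{\mathcal E}(x+rw,x)\,|Q_{x,w}(r)|\,dr\,dw\,dx. \tag{A.6}$$
Also, $\|H_{rw}^{-1}\|=\max_i|1-c_ir|^{-1}$. We prove the upper bounds on each normal line and then integrate.

(1) Pairs with singular $H_\eta$ form a null set by (A.6). We may thus replace the local minimizers by the pairs with $H_\eta$ positive definite. Let $c_1$ be the largest eigenvalue. If $c_1\le0$, then $\|H_{rw}^{-1}\|\le1$ for all $r>0$.

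Otherwise the relevant range is $0<r<\min\{1,1/c_1\}$. There $\|H_{rw}^{-1}\|=1/(1-c_1r)$ and
$$Q_{x,w}(r)=r^{n-2}(1-c_1r)\prod_{i=2}^m\Big(\frac1r-c_i\Big).$$
Hence $\xi=c_1r$ has density $\xi^{n-2}(1-\xi)\varphi(\xi)$ on $(0,1)$, with $\varphi\ge0$ nonincreasing. Put $q=1-1/t$. The mass above $q$ is at most $\varphi(q)\int_q^1\xi^{n-2}(1-\xi)\,d\xi$. The mass below $q$ is at least $\varphi(q)\int_0^q\xi^{n-2}(1-\xi)\,d\xi$. Now use (2.1).

(2) We may assume $t\ge2$. Pair $w$ with $-w$ in (A.6), so that $r$ ranges over $[-1,1]$. If $|1-c_ir|<1/t$, then $|c_i|>1/2$. So $r$ is within $2/t$ of the root $1/c_i$ of $Q_{x,w}$. Lemma A.3 with $N=n-1$ proves the bound with $C=4C_0$.

(3) Let $\ell$ be the largest odd integer with $3\ell-2\le n-1$. Then $\ell\ge\max\{1,n/9\}$. With $T_\ell$ the Chebyshev polynomial, put
$$F(r)=\frac{1-T_\ell(r)}{\ell^2(1-r)},\qquad Q(r)=(1-r)F(r)^3.$$
The polynomial $F$ is a normalized Fejér kernel:
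$$F(\cos\vartheta)=\frac{\sin^2(\ell\vartheta/2)}{\ell^2\sin^2(\vartheta/2)}.$$
It has degree $\ell-1$ and only real roots, and $F(0)=\ell^{-2}$, $F(1)=1$. On $[-1,1)$ it satisfies $0\le F(r)\le\min\{1,2/(\ell^2(1-r))\}$. Therefore
$$\int_{-1}^1|Q|\le\int_0^{2/\ell^2}y\,dy+\int_{2/\ell^2}^\infty\frac{8\,dy}{\ell^6y^2}=\frac6{\ell^4}.$$
Let $h=\min\{1/t,1/(2\ell^2)\}$. By Markov's inequality, $F\ge\frac12$ on $[1-h,1]$. So $\int_{1-h}^1Q\ge h^2/16$.

Write $Q(r)/Q(0)=\prod_{i=1}^{n-1}(1-c_ir)$ with real $c_i$, some possibly zero and one equal to $1$. Let $\mathcal I$ be the graph of $\frac12\sum_ic_iv_i^2$ over $\|v\|<\epsilon$. As $\epsilon\to0$, its principal curvatures for the upward normal converge uniformly to the $c_i$. For each $r\in(1-h,1)$, the inequality $\|H_{rw}^{-1}\|>t$ therefore holds on all of $\mathcal I$ for this normal once $\epsilon$ is small. By (A.6) and Fatou's lemma,
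$$\liminf_{\epsilon\to0}\ \Pr\nolimits_1\big(\|H_\eta^{-1}\|>t\big)\ge\frac{\int_{1-h}^1Q}{\int_{-1}^1|Q|}\ge\frac1{96}\min\Big\{\frac{\ell^4}{t^2},\frac14\Big\}.$$
Since $\ell\ge n/9$, a sufficiently small $\epsilon$ proves (3). ∎
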